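# E-Valuating Composite Nulls: The Second-Moment Method Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the batch size, how much evidence a batch of data can carry against an arbitrary composite null with bounded likelihood ratios. The answer is the value of a quadratic program built from the correlations between pairs of null models on a single observation. Its minimizer gives an explicit e-variable that can replace the split likelihood ratio in the $M$-split test of Pandeva et al. (2024). Apart from the learner's error, this e-variable has at least the e-power of the best e-variable on a batch that is smaller by a constant factor, whatever the size or shape of the null.

The same program gives the optimal sample complexity. Hence the second-moment method, the standard tool for testing lower bounds, is tight in every such problem, up to a factor linear in the likelihood ratio bound. No formula based on pairs of models can avoid this factor. We apply the results to predictive conditional independence testing and, with no boundedness assumption, to two-sample testing.

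## 1 Introduction

We consider a stream of independent observations from an unknown law $Q$, and a composite null hypothesis

$$H_0:\ Q\in\{P_\theta:\theta\in\Theta\}.$$

The data arrive in batches of size $B$. Each batch produces an e-value, and the null is rejected when the running product reaches $1/\alpha$. Pandeva et al. (2024) build classifier tests in this way. They train an alternative density $p_A$ on earlier batches and divide its likelihood by the maximized null likelihood on the current batch.

They contrast this explicit construction with the reverse information projection, which is growth-optimal but rarely explicit. They also leave the theory of the batch size open. The two issues are connected: a rich null overfits a small batch, and the split likelihood ratio then loses evidence even with a perfect learner. We ask how large a batch a given null really requires, and which explicit e-variable works at that size.

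**Related work.** Split likelihood ratio tests are due to Wasserman et al. (2020). The optimal e-power on $B$ observations is the divergence from $Q^{\otimes B}$ to a closed convex hull of the null product laws (Grünwald, de Heide and Koolen, 2024; Larsson et al., 2025). Ram and Ramdas (2026) and Degenne and Serré (2026) show that its normalized limit as $B\to\infty$ governs sequential testing. Hao and Grünwald (2024) evaluate it for exponential families. For a general null and finite $B$, it remains an optimization over integrals on the whole batch.

In minimax testing, lower bounds are usually proved by bounding the second moment of a mixture likelihood ratio (Ingster and Suslina, 2003). A matching test is then designed for the class at hand, as in Paninski (2008) and Gerber et al. (2023). A large second moment can come from rare events, so it does not by itself provide a test. This has led to problem-specific conditioning arguments (Arias-Castro and Verzelen, 2014; Perry et al., 2018). To our knowledge, the optimized second moment was not known to be sufficient in general. An analogous sharpness result for hitting probabilities of Markov chains is due to Benjamini et al. (1995).

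Our main tool is a variant of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). The closest argument is that of Liu et al. (2020), who smooth a test under a bounded density ratio to prove converses with an error of order $\sqrt B$. Such an error would hide the regime in which a batch carries a bounded amount of evidence. We avoid it by shrinking every null model toward the alternative before smoothing.

**Contributions.** Suppose first that there are no covariates, and define the *energy*

$$D_n=\log\inf_\pi\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\left(\int\frac{p_\theta\,p_{\theta'}}{p_A}\right)^{n},$$

where $\pi$ ranges over priors on $\Theta$. Let the likelihood ratios lie in $[1/K,K]$, and let $G_n(Q)$ be the optimal e-power on $n$ observations.

1. If $Q$ has density $p_A$, then $\tfrac12D_{\lfloor n/(5K)\rfloor}\le G_n(Q)\le 2KD_{4n}$ (Theorem 3.1).
2. An explicit e-variable $E$ on $B$ observations satisfies, for every $Q$,
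$$\mathbb E_Q\log E\ \ge\ G_{\lfloor B/(80K^2)\rfloor}(Q)-B\,\mathrm{KL}(Q\|p_A).$$
No term measures the complexity of the null.
3. The energy determines the number of batches needed at each batch size. It determines the sample complexity within a factor $240K$ (Section 3.2), and the order $K$ is optimal (Proposition 6.2).

Sections 4 and 5 treat conditional independence and two-sample testing. Proofs are in the appendix.

## 2 Hypothesis Testing with Batches of E-Variables

### 2.1 Notation

An observation consists of a covariate $Z$ and a response $X$, both in standard Borel spaces. Observations are i.i.d. from $Q$. The null is a family of conditional densities $p_\theta(x|z)$, and $p_A(x|z)$ is a working alternative. A one-point covariate space gives ordinary i.i.d. testing.

For measurability we take $\Theta$ to be countable. This covers any family with a countable subfamily that approximates each member in total variation at any finite set of covariate values, because the two families have the same e-variables by Fatou's lemma. Without covariates, such a subfamily always exists.

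For an integer $K\ge2$, we use the conditions

$$\text{(U)}\quad p_\theta\le Kp_A\ \text{ for all }\theta,\qquad\qquad \text{(L)}\quad p_\theta\ge p_A/K\ \text{ for all }\theta.$$

The learner's error is $\Delta=\mathbb E\,\mathrm{KL}\big(Q(\cdot|Z)\,\|\,p_A(\cdot|Z)\big)$.

### 2.2 Conditional E-Variables

A conditional e-variable on $n$ observations is a measurable function $E(x|z)\ge0$ such that

$$\int E(x|z)\prod_{i=1}^np_\theta(x_i|z_i)\,dx\le1\qquad\text{for all }\theta\text{ and all }z=(z_1,\dots,z_n).$$

Its *e-power* is $\mathbb E_Q\log E$, and $G_n(Q)$ is the supremum of the e-power over all such $E$.

A *batchwise test* uses a conditional e-variable $E^{(m)}$ on batch $m$, which may depend on earlier batches. It rejects once $E^{(\le M)}=\prod_{m\le M}E^{(m)}$ reaches $1/\alpha$. By Ville's inequality, its probability of ever rejecting under the null is at most $\alpha$.

### 2.3 The Energy of a Null Hypothesis

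Put $\ell_\theta=p_\theta/p_A-1$, with $\ell_\theta=0$ where $p_A=0$. The *overlap* of two null models at a covariate value $z_i$ is

$$c_{z_i}(\theta,\theta')=\int\ell_\theta(x|z_i)\,\ell_{\theta'}(x|z_i)\,p_A(x|z_i)\,dx.$$

Under (U) it lies in $[-1,K-1]$.

For a covariate vector $z$, let $A=\bigotimes_ip_A(\cdot|z_i)$. Inner products and norms are those of $L^2(A)$. For $t>0$ and a finitely supported prior $\pi$, define

$$L^t_\theta=\prod_i\big(1+t\ell_\theta(x_i|z_i)\big),\qquad L^t_\pi=\sum_\theta\pi_\theta L^t_\theta.$$

When $t\le1$, $L^t_\theta$ is the likelihood ratio of the shrunken model $tp_\theta+(1-t)p_A$.

**Definition 2.1 (Energy).** Set

$$D^t(z)=\log\inf_\pi\|L^t_\pi\|^2=\log\inf_\pi\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\prod_i\big(1+t^2c_{z_i}(\theta,\theta')\big).$$

We write $D^t_n=\mathbb E\,D^t(Z_1,\dots,Z_n)$ and $D_n=D^1_n$.

Finally, for $t\le1$, let $T_tf(x)$ be the expectation of $f$ after each coordinate $x_i$ is independently kept with probability $t$ and otherwise redrawn from $p_A(\cdot|z_i)$. The operator $T_t$ preserves integrals under $A$.

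## 3 $M$-Split Second-Moment Test

Fix $\rho=(5K)^{-1/2}$. For each batch we take three steps.

1. Train $p_A$ on the earlier batches, subject to (U).
2. Given the covariates of the current batch, let $h$ be the point of minimum norm in the closed convex hull of $\{L^\rho_\theta\}$.
3. Evaluate
$$E(x|z)=\frac{\inf_\theta\langle h,L^\rho_\theta\rangle}{\sqrt{T_\rho(h^2)(x)}}.\tag{1}$$

For finite $\Theta$, step 2 is a convex quadratic program with solution $h=L^\rho_\pi$. Write $k_{\theta i}=1+\rho\ell_\theta(x_i|z_i)$ and $C^i_{\theta\theta'}=1+\rho^2c_{z_i}(\theta,\theta')$. Then (1) becomes

$$E=\frac{\min_\theta\sum_{\theta'}\pi_{\theta'}\prod_iC^i_{\theta\theta'}}{\Big(\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\prod_i\big[\rho\,k_{\theta i}k_{\theta'i}+(1-\rho)C^i_{\theta\theta'}\big]\Big)^{1/2}}.$$

This expression involves only integrals over one observation. It is a valid e-variable for every prior $\pi$, so solving the program inexactly affects only power.

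**Remark (Intuition).** The function $h/\|h\|$ has second moment one under the alternative, and mean at least $\|h\|$ under every shrunken null model. That mean might come from rare samples. Squaring and then resampling turns it into a value that is typical under every original null model. A small value of $T_\rho(h^2)$ is therefore evidence against all of them.

### 3.1 E-Power and Test Consistency

**Theorem 3.1.** *Assume (U). Then (1) is a conditional e-variable on $B$ observations, and the following hold for every $Q$ with $\Delta<\infty$.*

*(a) Its e-power satisfies*
$$\mathbb E_Q\log E\ \ge\ \tfrac12D_{\lfloor B/(5K)\rfloor}-\tfrac12B\Delta.$$

*(b) If (L) also holds, then for every $n$,*
$$G_n(Q)\ \le\ 2KD_{4n}+(2K+1)\,n\Delta.$$

*(c) If (L) also holds, then for every integer $b\le B/(80K^2)$,*
$$\mathbb E_Q\log E\ \ge\ G_b(Q)-B\Delta.$$

The boundedness conditions concern only the null and the learner. The split likelihood ratio also pays $B\Delta$, and in addition it pays for the overfitting of the null. In (c), that second cost is replaced by a constant factor in the batch size.

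**Corollary 3.2 (Consistency).** *Suppose every fitted alternative satisfies (U) and (L), and let $\Delta_m$ be its error at batch $m$. For $b\le B/(80K^2)$, $Q$-almost surely,*

$$\liminf_{M\to\infty}\frac1M\log E^{(\le M)}\ \ge\ G_b(Q)-B\limsup_{M\to\infty}\frac1M\sum_{m\le M}\Delta_m.$$

*In particular, if $\Delta_m\to0$ and some e-variable on $b$ observations has positive e-power, then the test rejects almost surely.*

### 3.2 Batch Size and Sample Complexity

In this subsection $Q$ has conditional density $p_A$, and only (U) is needed.

**Theorem 3.3.** *Assume (U), and consider $M$ batches of size $B$ at level $\alpha$.*

*(a) The test based on (1) has type II error at most*
$$\alpha^{-2}\exp\!\big(-\tfrac M2D_{\lfloor B/(10K)\rfloor}\big).$$

*(b) The type II error $\beta$ of every batchwise test satisfies*
$$(1-\alpha)\log(1/\beta)\le MD_B+\log2.$$
*For $M=1$, this holds for every test that has level $\alpha$ given the covariates.*

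For $\beta\le\alpha\le1/4$, the condition $MD_B\ge\frac14\log(1/\beta)$ is therefore necessary, and $MD_{\lfloor B/(10K)\rfloor}\ge6\log(1/\beta)$ is sufficient. This gives the trade-off between the size and the number of batches.

Let $n^*$ be the smallest sample size at which some test has level $\alpha$ given the covariates and type II error at most $\beta$. Let

$$n_D=\min\{n:\ D_n\ge\tfrac14\log(1/\beta)\}.$$

**Corollary 3.4 (The second-moment method is tight).** *Under (U), for $0<\beta\le\alpha\le1/4$,*

$$n_D\ \le\ n^*\ \le\ 240K\,n_D.$$

Without covariates and with $\alpha=\beta$, the two hypotheses can be exchanged. The corollary then gives the minimax sample complexity of goodness-of-fit testing against every class of alternatives with bounded density ratio.

It also gives a comparison principle. Suppose two such problems share an index set and satisfy (U), and their overlaps obey $c(\theta,\theta')\le\tilde c(\theta,\theta')$ for all pairs. Then $\tilde n^*\le240K\,n^*$, even if the sample spaces are unrelated.

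## 4 Predictive Conditional Independence Testing

We now test $X\perp Y\mid Z$ for a binary label $Y$, under a regression model $\{f_\theta\}$:

$$H_0:\ P(Y=1\mid X,Z)=f_\theta(Z)\ \text{ for some }\theta.$$

Some such model is necessary (Shah and Peters, 2020). Sharp results are known for smoothness classes (Neykov et al., 2021) and when one conditional law is known (Grünwald, Henzi and Lardy, 2024). Taking $(X,Z)$ as the covariate and $Y$ as the response in Section 3 gives an answer for an arbitrary model.

**Corollary 4.1.** *Let $g(x,z)=Q(Y=1\mid x,z)$ take values in $[1/K,1-1/K]$, and write $g_i=g(X_i,Z_i)$. For every countable regression model, Theorem 3.3 and Corollary 3.4 hold with*

$$D_n=\mathbb E\log\inf_\pi\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\prod_{i=1}^n\left(1+\frac{(f_\theta(Z_i)-g_i)(f_{\theta'}(Z_i)-g_i)}{g_i(1-g_i)}\right).$$

*If the $f_\theta$ also take values in $[1/K,1-1/K]$, then $\frac12D_{\lfloor n/(5K)\rfloor}\le G_n(Q)\le2KD_{4n}$.*

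Validity here is conditional on the features, as for the predictive null of Pandeva et al. (2024). They also consider the null in which the law of $(X,Z)$ is fixed. That case follows by treating $(X,Y,Z)$ as the response, and the fraction above is then replaced by its expectation. If the feature law is unknown and validity is required only on average over it, the sample complexity lies between these two answers.

## 5 Classifier Two-Sample Tests with Second-Moment E-Variables

In two-sample testing, the difficulty comes from the composite alternative. Let $Y$ be uniform on $\{-1,1\}$ and indicate the population from which $X$ is drawn. An alternative $\theta$ consists of a pooled law $\mu_\theta$ for $X$ and a classifier $g_\theta(x)=\mathbb E_\theta[Y\mid X=x]\in[-1,1]$. The null says that $X$ is independent of $Y$, with any law. The likelihood ratio $1+yg_\theta(x)$ is at most $2$, so boundedness is automatic.

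Let $\Theta$ be any finite set of alternatives and $\pi$ a prior on it. Define

$$G_n(\pi)=\sup_E\sum_\theta\pi_\theta\,\mathbb E_\theta\log E,$$

where $E$ ranges over all e-variables for the two-sample null. Let $\pi_x$ be the posterior given the unlabeled points $x=(x_1,\dots,x_n)$, and set

$$S_n(\pi)=\mathbb E\min_\omega\Big\{2\,\mathrm{KL}(\pi_X\|\omega)+\log\sum_{\theta,\theta'}\omega_\theta\omega_{\theta'}\prod_{i=1}^n\big(1+g_\theta(X_i)g_{\theta'}(X_i)\big)\Big\}.$$

The minimum is over priors $\omega$, and the expectation is under $\sum_\theta\pi_\theta\mu_\theta^{\otimes n}$.

**Theorem 5.1.** *For every finite class of alternatives, every prior and every $n$,*

$$S_{\lfloor n/9\rfloor}(\pi)\ \le\ G_n(\pi)\ \le\ S_n(\pi).$$

*Consequently, the optimal worst-case e-power $\sup_E\min_\theta\mathbb E_\theta\log E$ lies between $\inf_\pi S_{\lfloor n/9\rfloor}(\pi)$ and $\inf_\pi S_n(\pi)$.*

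Thus a second-moment calculation never needs to condition on events involving the labels. Reweighting the alternatives is enough, at a cost of at most a factor $9$ in sample size.

## 6 Examples

**Example 6.1 (A null that overfits).** Let $Q=p_A$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$. For $\sigma\in\{-1,1\}^k$, let the null model $\sigma$ have likelihood ratio $1+\sigma_jy/2$ at $(j,y)$. This is the family of Paninski (2008), and $K=2$.

The overlap is $c=\langle\sigma,\sigma'\rangle/(4k)$. Under any prior, its moments are nonnegative and its second moment is at least $1/(16k)$. Under the uniform prior, $\mathbb E(1+c)^n\le\cosh(n/(4k))^k$. Hence

$$\log\Big(1+\frac{n(n-1)}{32k}\Big)\le D_n\le\frac{n^2}{32k}.$$

For $40\le B\le\sqrt k$ and $\beta\le\alpha\le1/4$, the optimal total sample size of a batchwise test is therefore of order $(k/B)\log(1/\beta)$, and (1) attains it.

The split likelihood ratio has negative e-power for every $B\le k/4$. Indeed, an observation is alone in its cell $j$ with probability at least $3/4$, and the null can match the signs of all such observations. The e-power is thus at most $-B(\frac34\log\frac32-\frac14\log2)<0$.

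The next result shows that no formula based on pairs of null models can improve the order of $K$ in Corollary 3.4, or dispense with (U).

**Proposition 6.2.** *For every $K\ge2$ there are a law $Q$ and two finite nulls $\{p_j\}$ and $\{\tilde p_j\}$ satisfying (U) with the following properties. For all $j,j'$, the likelihood ratios of $(p_j,p_{j'})$ and of $(\tilde p_j,\tilde p_{j'})$ have the same joint law under $Q$. Yet at $\alpha=\beta=1/4$, we have $n^*>K/4$ and $\tilde n^*\le45$.*

Additional structure can replace (U). For Gaussian means, the argument gives the exact constant.

**Proposition 6.3.** *Observe $X\sim N(\sqrt n\,\theta,I_d)$ and test $\theta=0$ against any nonempty $\Theta\subset\mathbb R^d$. Put $D(n)=\log\inf_\pi\sum\pi_\theta\pi_{\theta'}e^{n\langle\theta,\theta'\rangle}$. Then*

$$D(n/2)\ \le\ \sup_E\inf_{\theta\in\Theta}\mathbb E_\theta\log E\ \le\ D(n),$$

*and the factor $2$ cannot be replaced by a smaller universal constant.*

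## 7 Discussion

Under bounded likelihood ratios, the pairwise overlaps of the null models determine the e-power, the batch-size trade-off and the sample complexity, each up to a constant factor in the number of observations. Two questions remain open.

**Computation.** Evaluating (1) takes $O(B|\Theta|^2)$ operations after the quadratic program is solved. This is feasible for an explicit list of models, but not for a class of neural networks. It would be useful to identify implicit classes for which the program can be solved or relaxed efficiently.

**Two composite hypotheses.** We handle an unknown alternative through the learner's error $B\Delta$, and treat minimax problems when one hypothesis is simple given the covariates. We do not characterize the minimax sample complexity when both hypotheses are arbitrary.

## A Proofs

We repeatedly use the Donsker–Varadhan inequality: for probability measures $P,R$ and $F\ge0$,

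$$\int\log F\,dP\le\mathrm{KL}(P\|R)+\log\int F\,dR.\tag{2}$$

### A.1 Two Smoothing Inequalities

Part (i) below is the main new step. Part (ii) is a case of the reverse hypercontractive inequality of Mossel et al. (2013), which we prove for completeness.

**Lemma A.1.** *Fix the covariates, and let $f$ be measurable and bounded with $\inf f>0$.*

*(i) If (U) holds and $1/t\ge1+\sqrt{2K}$, then for every $\theta$,*
$$\int(T_tf)^{-1/2}L^1_\theta\,dA\ \cdot\int f^{1/2}L^t_\theta\,dA\le1.$$

*(ii) If $0<s<1$ and $\kappa=(1-s)/2$, then*
$$\int(T_sf)^{-\kappa}dA\ \cdot\int f^\kappa\,dA\le1.$$

*Proof.* We first treat one observation. Both claims are invariant under scaling, so assume $\int f\,dA=1$. It suffices to show that the two factors have sum at most $2$.

*(i)* Write $dP=L^1_\theta\,dA$, $\sqrt f=1+u$ with $u>-1$, and $v=\int u^2dA$. The normalization gives $\int u\,dA=-v/2$, and (U) gives $\int u^2dP\le Kv$. By convexity, $T_tf=t(1+u)^2+1-t\ge(1+tu)^2$. Therefore

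$$\int(T_tf)^{-1/2}dP\le\int\Big(1-tu+\frac{t^2u^2}{1+tu}\Big)dP\le1-t\int u\,dP+\frac{t^2K}{1-t}\,v.$$

Since $L^t_\theta\,dA=t\,dP+(1-t)\,dA$, the second factor equals

$$1+t\int u\,dP-\frac{1-t}2\,v.$$

The sum is at most $2$, because $2Kt^2\le(1-t)^2$.

*(ii)* Let $\eta=1-s$ and $\varphi(r)=(sr+\eta)^{-\kappa}+r^\kappa-\kappa\eta(r-1)$. Then $\varphi(1)=2$ and

$$\varphi'(r)/\kappa=r^{\kappa-1}-\big[s(sr+\eta)^{-1-\kappa}+\eta\big].$$

Note that $s(j+\kappa)\le j-\kappa$ for every $j\ge1$.

For $r\ge1$, we have $sr+\eta\le r$. The weighted AM–GM inequality then shows that the bracket is at least $r^{-s(1+\kappa)}\ge r^{\kappa-1}$. So $\varphi'(r)\le0$.

For $r=1-y<1$, expand both terms in powers of $y$. Both constant terms are $1$. For $m\ge1$, the coefficient of $y^m/m!$ is $\prod_{j\le m}(j-\kappa)$ in the first term and $s\prod_{j\le m}s(j+\kappa)$ in the bracket. So $\varphi'(r)\ge0$.

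Hence $\varphi\le2$, and integrating $\varphi(f)$ proves the claim.

*Tensorization.* Let $H_P(g)=(\int g^{-1}dP)^{-1}$ be the harmonic mean. Both claims have the form $H_P((Tf)^a)\ge\mathbb E_Rf^a$, for product measures $P,R$ and a product operator $T$. By Cauchy–Schwarz,

$$H_P(g)=\inf\Big\{\int gw^2dP:\ \int w\,dP=1\Big\}.$$

Thus $H_P$ is an infimum of linear functionals, and the harmonic mean of an average is at least the average of the harmonic means. If the claim holds for two factors, then

$$H_{P_2}H_{P_1}\big((T_1T_2f)^a\big)\ \ge\ H_{P_2}\mathbb E_{R_1}(T_2f)^a\ \ge\ \mathbb E_{R_1}H_{P_2}\big((T_2f)^a\big)\ \ge\ \mathbb E_{R_1}\mathbb E_{R_2}f^a.$$

Here $T_1,T_2$ denote the operators on the two factors. Induction completes the proof. ∎

### A.2 Properties of the Energy

Part (ii) below uses the familiar correspondence between noise and subsampling; see Samorodnitsky (2016) for an entropy version.

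**Lemma A.2.** *Assume (U).*

*(i) $D^t(z)$ is nonnegative and symmetric, and does not decrease when a covariate is added. For $t\le1$, one added covariate increases it by at most $t^2K$.*

*(ii) If $0<s\le1$ and $n\le s^2m$, then $D^{st}_m\ge D^t_n$.*

*(iii) The minimum-norm point $h$ of the closed convex hull of $\{L^t_\theta\}$ satisfies $\inf_\theta\langle h,L^t_\theta\rangle=\|h\|^2=e^{D^t(z)}$.*

*(iv) $D_{m+n}\ge D_m+D_n$.*

*Proof.* For $m$ covariates, expanding the product gives

$$\|L^t_\pi\|^2=\sum_{S\subseteq[m]}t^{2|S|}a_S,\qquad a_S=\Big\|\sum_\theta\pi_\theta\prod_{i\in S}\ell_\theta(x_i|z_i)\Big\|^2\ge0,\qquad a_\emptyset=1.$$

This proves the first sentence of (i). The second follows because each factor $1+t^2c$ lies in $[0,1+t^2K]$ when $t\le1$.

For (ii), let $J$ be a uniform $n$-element subset of $[m]$. Then $\Pr(S\subseteq J)\le(n/m)^{|S|}\le s^{2|S|}$. Indicating the covariates by a subscript and applying Jensen's inequality, we get for every $\pi$

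$$\log\|L^{st}_\pi\|^2_z\ \ge\ \log\mathbb E_J\|L^t_\pi\|^2_{z_J}\ \ge\ \mathbb E_J\log\|L^t_\pi\|^2_{z_J}.\tag{3}$$

The right side is at least $\mathbb E_JD^t(z_J)$. Minimize over $\pi$ and average over $z$.

For (iii), the projection theorem gives $\langle h,L^t_\theta-h\rangle\ge0$ for all $\theta$. The infimum over $\theta$ is zero because $h$ lies in the closed convex hull.

For (iv), let $h,h'$ be the minimum-norm points for two groups of covariates, with $t=1$. By (iii), every mixture $L^1_\pi$ on their union has $\langle h\otimes h',L^1_\pi\rangle\ge\|h\|^2\|h'\|^2$. Cauchy–Schwarz gives $\|L^1_\pi\|\ge\|h\|\|h'\|$. ∎

We fix a measurable version of $h$ in (1) as follows. Enumerate the finitely supported rational priors, and let $\pi^{(j)}$ be the first with $\|L^\rho_{\pi^{(j)}}\|^2\le\|h\|^2+4^{-j}$. By (iii), $\|L^\rho_{\pi^{(j)}}-h\|^2\le4^{-j}$, so these functions converge to $h$ almost everywhere. Their upper limit is jointly measurable in all the data and lies in $[(1-\rho)^B,(1+\rho K)^B]$. In particular, $|\log E|$ is bounded by a constant depending only on $B$ and $K$.

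### A.3 Proof of Theorem 3.1

*Validity.* For $K\ge2$ we have $(1+\sqrt{2K})^2\le5K$. Lemma A.1(i) with $t=\rho$ and $f=h^2$ gives

$$\int\big(T_\rho(h^2)\big)^{-1/2}L^1_\theta\,dA\le\frac1{\langle h,L^\rho_\theta\rangle}.$$

So (1) has conditional expectation at most one under every null model. This step does not use the minimality of $h$.

*(a)* By Lemma A.2(iii), $E^{-2}=T_\rho(h^2)/\|h\|^4$. Hence

$$\int E^{-2}dA=e^{-D^\rho(z)}.\tag{4}$$

Put $\Delta(z)=\sum_i\mathrm{KL}(Q(\cdot|z_i)\|p_A(\cdot|z_i))$. By (2),

$$-2\,\mathbb E_Q[\log E\mid z]\le\Delta(z)-D^\rho(z).$$

Average over $z$, and use $D^\rho_B\ge D_{\lfloor B/(5K)\rfloor}$ from Lemma A.2(ii).

*(b)* Let $s=1-1/K$ and $\kappa=1/(2K)$. Fix $n$ covariates and a prior $\pi$, and put $f=L^{1/s}_\pi$. By (L), $f$ is a probability density with respect to $A$. Moreover $L:=L^1_\pi=T_sf\ge K^{-n}$.

Apply Lemma A.1(ii) to $f+\varepsilon$ and let $\varepsilon\downarrow0$. Then apply Jensen's inequality to $r\mapsto r^{\kappa-1}$ under $f\,dA$. This gives

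$$\int L^{-\kappa}dA\le\Big(\int f^\kappa dA\Big)^{-1}\le\|f\|^{2(1-\kappa)}\le\|f\|^2.$$

Every conditional e-variable $E'$ satisfies $\int E'L\,dA\le1$. Write $\log E'=\log(E'L)+\kappa^{-1}\log L^{-\kappa}$ and apply (2) to both terms:

$$\mathbb E_Q[\log E'\mid z]\le(1+2K)\Delta(z)+2K\log\|f\|^2.$$

Minimize over $\pi$ and average over $z$. Since $s\ge1/2$, Lemma A.2(ii) gives $D^{1/s}_n\le D_{4n}$, which proves (b).

*(c)* We have $\lfloor B/(5K)\rfloor\ge16Kb$. By monotonicity, superadditivity and (b),

$$\tfrac12D_{\lfloor B/(5K)\rfloor}\ge2KD_{4b}\ge G_b(Q)-(2K+1)b\Delta.$$

Combine this with (a) and $(2K+1)b\le B/2$. ∎

### A.4 Proof of Corollary 3.2

The variables $\log E^{(m)}-\mathbb E_Q[\log E^{(m)}\mid\text{earlier batches}]$ are uniformly bounded martingale differences, so their averages tend to zero almost surely. By Theorem 3.1(c), the $m$-th conditional expectation is at least $G_b(Q)-B\Delta_m$. ∎

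## B Type II Error Control

### B.1 Proof of Theorem 3.3

*(a)* By Markov's inequality, independence of the batches and (4),

$$Q\big(E^{(\le M)}<1/\alpha\big)\le\alpha^{-2}\Big(\mathbb E\,e^{-D^\rho(Z_1,\dots,Z_B)}\Big)^M.$$

It remains to control the randomness of the covariates. Let $\xi_1,\dots,\xi_B$ be independent fair bits, and define

$$V_j=\mathbb E\Big[D^\rho\big(Z_1,\dots,Z_j,(Z_i)_{i>j,\,\xi_i=1}\big)\,\Big|\,Z_1,\dots,Z_j\Big].$$

Define $U_j$ in the same way, but with $Z_j$ omitted from the argument of $D^\rho$. Then $U_j$ depends only on $Z_1,\dots,Z_{j-1}$, and $V_j-U_j\in[0,1]$ by Lemma A.2(i). Averaging over $\xi_j$ gives

$$V_{j-1}=U_j+\tfrac12\,\mathbb E[V_j-U_j\mid Z_1,\dots,Z_{j-1}].$$

Since $e^{-r}\le1-r/2$ on $[0,1]$, it follows that $\mathbb E[e^{-V_j}\mid Z_1,\dots,Z_{j-1}]\le e^{-V_{j-1}}$. Hence

$$\mathbb E\,e^{-D^\rho(Z_1,\dots,Z_B)}=\mathbb E\,e^{-V_B}\le e^{-V_0}.$$

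With probability at least $1/2$, at least $B/2$ of the bits equal one. Lemma A.2(i) and (ii) therefore give $V_0\ge\frac12D_{\lfloor B/(10K)\rfloor}$.

*(b)* Fix $\varepsilon>0$. Choose a prior $\pi(z)$ measurably so that $\log\|L^1_{\pi(z)}\|^2\le D^1(z)+\varepsilon$. Let $R$ be the law of a batch whose covariates are drawn as under $Q$ and whose responses have density $L^1_{\pi(z)}$ with respect to $A$. By Jensen's inequality,

$$\mathrm{KL}(R\|Q^{\otimes B})\le D_B+\varepsilon.$$

Under independent batches from $R$, every product of conditional e-variables is a nonnegative supermartingale. So the probability $r$ of not rejecting is at least $1-\alpha$. When $M=1$, the same holds for any test with conditional level $\alpha$. The data processing inequality gives

$$M(D_B+\varepsilon)\ \ge\ r\log\frac r\beta+(1-r)\log\frac{1-r}{1-\beta}\ \ge\ (1-\alpha)\log\frac1\beta-\log2.$$

Let $\varepsilon\downarrow0$. ∎

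### B.2 Proofs of Corollaries 3.4 and 4.1

Since $\log2\le\frac12\log(1/\beta)$ and $\alpha\le1/4$, Theorem 3.3(b) gives $n^*\ge n_D$. Conversely, take $B=240Kn_D$. By superadditivity, $D_{\lfloor B/(10K)\rfloor}\ge6\log(1/\beta)$. Theorem 3.3(a) with $M=1$ then bounds the type II error by $\alpha^{-2}\beta^3\le\beta$.

In Corollary 4.1, the bounds on $g$ imply (U), and the bounds on $f_\theta$ imply (L). Summing over the two labels gives the overlap $(f_\theta-g)(f_{\theta'}-g)/(g(1-g))$. ∎

## C Expected Log Growth Rate of Two-Sample Tests

**Proof of Theorem 5.1.** Here the points $x_i$ are the covariates, $A$ is uniform on the labels, and $L^t_\theta=\prod_i(1+ty_ig_\theta(x_i))$. For a prior $\nu$, set

$$\Psi^t_x(\nu)=\min_\omega\big\{2\,\mathrm{KL}(\nu\|\omega)+\log\|L^t_\omega\|^2\big\}.$$

Thus $S_n(\pi)=\mathbb E\,\Psi^1_X(\pi_X)$.

*A dual formula.* We claim that

$$\Psi^t_x(\nu)=\max_{h\ge0,\ h\ne0}\Big\{2\sum_\theta\nu_\theta\log\langle h,L^t_\theta\rangle-\log\|h\|^2\Big\}.\tag{5}$$

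For any $h$ and $\omega$, inequality (2) and Cauchy–Schwarz give

$$\sum_\theta\nu_\theta\log\langle h,L^t_\theta\rangle\le\mathrm{KL}(\nu\|\omega)+\log\|h\|+\log\|L^t_\omega\|.$$

So the right side of (5) is at most the left side.

For the reverse inequality, take a minimizer $\omega$, which exists by compactness, and put $h=L^t_\omega$. The objective $2\sum_\theta\nu_\theta\log(\nu_\theta/\omega_\theta)+\log\|L^t_\omega\|^2$ is invariant under scaling $\omega$. So $\omega$ also minimizes it over all nonzero nonnegative vectors. Whenever $\nu_\theta>0$, we have $\omega_\theta>0$, and stationarity gives $\langle h,L^t_\theta\rangle=\|h\|^2\nu_\theta/\omega_\theta$. Substituting proves (5). In particular, $\Psi^t_x$ is convex.

*Lower bound.* Take $t=1/3$, which satisfies the condition of Lemma A.1(i) for $K=2$. Let $h$ be the maximizer just constructed for $\nu=\pi_x$, and put

$$E=T_t(h^2)/\|h\|^2.$$

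This has conditional mean one under uniform labels, so it is an e-variable for the two-sample null. By Jensen's inequality and Lemma A.1(i),

$$\mathbb E_\theta\big[\log T_t(h^2)\mid x\big]\ \ge\ -2\log\mathbb E_\theta\big[(T_t(h^2))^{-1/2}\mid x\big]\ \ge\ 2\log\langle h,L^t_\theta\rangle.$$

Hence $G_n(\pi)\ge\mathbb E\,\Psi^{1/3}_X(\pi_X)$. Let $J$ be a uniform subset of size $\lfloor n/9\rfloor$. Then

$$\mathbb E\,\Psi^{1/3}_X(\pi_X)\ \ge\ \mathbb E\,\Psi^1_{X_J}(\pi_X)\ \ge\ \mathbb E\,\Psi^1_{X_J}(\pi_{X_J})=S_{\lfloor n/9\rfloor}(\pi).$$

The first inequality follows from (3). The second follows from convexity and $\mathbb E[\pi_X\mid J,X_J]=\pi_{X_J}$.

*Upper bound.* The law with points from $\sum_\theta\pi_\theta\mu_\theta^{\otimes n}$ and independent uniform labels is a mixture of null laws. Writing $dP_\nu=L^1_\nu\,dA$, inequality (2) therefore gives $G_n(\pi)\le\mathbb E\,\mathrm{KL}(P_{\pi_X}\|A)$. For any $\nu,\omega$ with $\mathrm{KL}(\nu\|\omega)<\infty$, (2) and data processing give

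$$\mathrm{KL}(P_\nu\|A)=\mathrm{KL}(P_\nu\|P_\omega)+\int\log L^1_\omega\,dP_\nu\le2\,\mathrm{KL}(\nu\|\omega)+\log\|L^1_\omega\|^2.$$

So $G_n(\pi)\le S_n(\pi)$.

*Worst case.* The vectors $v\in\mathbb R^\Theta$ for which some e-variable has $v_\theta\le\mathbb E_\theta\log E$ for all $\theta$ form a nonempty convex set. The minimax theorem on the compact simplex of priors gives $\sup_E\min_\theta\mathbb E_\theta\log E=\inf_\pi G_n(\pi)$. ∎

## D Proofs for the Examples

**Proof of Proposition 6.2.** Let $N=16K^{2K}$, and let $Q$ be the law of independent uniform variables $(V,U_1,\dots,U_N)$ on $[0,1]$. For a probability density $w\le K$ on $[0,1]$, consider the densities

$$K\,\mathbf 1\{U_j\le w(V)/K\},\qquad j=1,\dots,N.$$

Each takes the values $0$ and $K$, and equals $K$ with probability $1/K$. Two distinct ones both equal $K$ with probability $K^{-2}\int w^2$. So the pairwise laws depend only on $\int w^2$.

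Define $\{p_j\}$ and $\{\tilde p_j\}$ using, respectively,

$$w(v)=1-\tfrac1K+(K-1)\,\mathbf 1\big\{v\le\tfrac1{K(K-1)}\big\},\qquad\tilde w(v)=1+\sqrt r\,\mathrm{sign}(v-\tfrac12),$$

where $r=1-K^{-1}-K^{-2}\in[1/4,1)$. Both squares integrate to $1+r$.

The event $V>1/2$ has probability at least $3/4$ under every $\tilde p_j$, and probability $1/2$ under $Q$. By Hoeffding's inequality, thresholding its frequency at $5/8$ gives errors at most $e^{-n/32}$. This is below $1/4$ at $n=45$.

Now let $n\le K/4$. Under $Q$, given $V_1,\dots,V_n$, the $N$ likelihood ratios of the models $p_j$ are independent, lie in $[0,K^n]$, and have mean $\prod_iw(V_i)$. Their average is therefore within $K^n/\sqrt N\le1/4$ of $\prod_iw(V_i)$ in $L^1$. Since $w\ge1-1/K$, the law with density $\prod_iw(V_i)$ is within $n/K\le1/4$ of $Q^{\otimes n}$ in total variation. The uniform null mixture is thus within $3/8$ of $Q^{\otimes n}$, and the two errors of any test sum to at least $5/8$. ∎

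**Proof of Proposition 6.3.** Let $L_a(x)=e^{\langle a,x\rangle-|a|^2/2}$, so that $\langle L_a,L_{a'}\rangle=e^{\langle a,a'\rangle}$ under the standard Gaussian law. For any prior, (2) and Jensen's inequality bound the average e-power by the logarithm of the second moment of the mixture. This is the upper bound.

For the lower bound, let $\xi$ be standard Gaussian and put $UF(x)=\mathbb EF((x+\xi)/\sqrt2)$. Borell's (1982) reverse hypercontractive inequality states that, for $F\ge0$,

$$\mathbb E\log UF(\xi)\ge2\log\mathbb E\sqrt{F(\xi)}.$$

Let $h$ be the minimum-norm point of the closed convex hull of $\{L_{\sqrt{n/2}\,\theta}\}$, and put $E=U(h^2)/\|h\|^2$. This has mean one under the null. Applying Borell's inequality to $F=h^2(\sqrt{n/2}\,\theta+\cdot)$ gives

$$\mathbb E_\theta\log E\ \ge\ 2\log\langle h,L_{\sqrt{n/2}\,\theta}\rangle-\log\|h\|^2\ \ge\ \log\|h\|^2=D(n/2).$$

For sharpness, let $\Theta$ be the standard basis of $\mathbb R^d$. Then $D(n)=\log(1+(e^n-1)/d)$. The worst-case e-power is at most the divergence of the uniform mixture from the null. By Jensen's inequality over the coordinates without signal, for $0<\tau\le1$ this divergence is at most

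$$\mathbb E\log\Big(1+\frac{e^{n/2+\sqrt n\,\xi_1}}d\Big)\le\frac1\tau\exp\Big(\tau\Big[\frac{(1+\tau)n}2-\log d\Big]\Big).$$

Given $0<c<2$, take $n=c'\log d$ with $c<c'<2$, and choose $\tau$ small. As $d\to\infty$, this bound tends to zero while $D(n/c)\to\infty$. ∎
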